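# Convex optimal control problems with non-Lipschitz Hamiltonian gradients: the Osgood threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autonomous convex problems of Bolza with a finite terminal cost and a continuously differentiable Hamiltonian $H$ are studied. In dimension $n\ge2$, a modulus of continuity for $\nabla H$ is shown to guarantee that the value function inherits differentiability, or strict convexity, from the terminal cost if and only if the modulus satisfies Osgood's condition. For every other modulus, any strongly convex function positively homogeneous of degree two, however nonsmooth, agrees near the origin with the value function of a problem with quadratic terminal cost. In dimension one, differentiability is inherited for every modulus. Two local estimates are obtained for $\alpha$-Hölder $\nabla H$, $0<\alpha<1$. In dimension one, for terminal costs with Lipschitz derivative, the optimal modulus for the derivative of the value function is $(\log 1/\delta)^{-1/(1-\alpha)}$. Before the terminal time, the optimal feedback is Hölder in the state with exponent $\alpha/(2+\alpha)$, which is optimal for $n\ge4$ even with a quadratic terminal cost.

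**Key words.** optimal control, concave-convex Hamiltonian, convex value function, Osgood condition, optimal feedback

**AMS subject classifications.** 49N60, 49L20, 49N35, 34A12

## 1. Introduction

For $(\tau,\xi)\in(-\infty,T]\times\mathbb R^n$ and convex functions $g$ and $L$, let

$$V(\tau,\xi)=\inf\Big\{\int_\tau^T L(x(t),\dot x(t))\,dt+g(x(T))\ \Big|\ x(\tau)=\xi\Big\},$$

where the infimum is over absolutely continuous arcs. The Hamiltonian $H(x,y)=\sup_v\{y\cdot v-L(x,v)\}$ is concave in $x$ and convex in $y$. Goebel [6, Theorem 3.6, Corollary 3.7] proved that if $\nabla H$ is Lipschitz, then Lipschitz differentiability and strong convexity pass from $g$ to $V(\tau,\cdot)$, and that in the first case the optimal feedback is Lipschitz. We determine how far the hypothesis on $\nabla H$ can be relaxed.

There is reason to expect that convexity makes the hypothesis unnecessary. If $H(x,y)=y\cdot Ax-k(x)+l(y)$, the adjoint equation is linear in $y$, so continuity of $\nabla H$ is enough to transmit differentiability, even when Hamiltonian trajectories are not unique. For infinite-horizon problems of this form with a chain of integrators, Weng, Chitour, and Mason [12] obtain a Hölder gradient of the value function from Hölder data. For general concave-convex Hamiltonians the expectation turns out to be wrong.

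Section 2 contains the main examples. Given a modulus $\omega$ with $\int_0^1dr/\omega(r)<\infty$ and a strongly convex $U$ positively homogeneous of degree two, we construct a Hamiltonian whose gradient has modulus $\omega$ and for which, with $g=\frac12|\cdot|^2$, one has $V(\tau,\cdot)=U$ near the origin at every $\tau<T$. Thus for $n\ge2$ the corners of $V(\tau,\cdot)$ can be dense in a ball, while $\nabla H$ is locally Hölder of every exponent below one.

Section 3 shows that, for $n\ge 2$, divergence of this integral is the exact condition for inheriting differentiability or strict convexity. Under that condition we find the optimal modulus of $\nabla_\xi V$, up to constants, one of which multiplies time. We also show that for differentiable $g$ the subdifferentials of $V(\tau,\cdot)$ have dimension at most $n-1$, whatever the modulus. The examples attain this bound. In particular, no corners arise when $n=1$, and section 4 finds the optimal modulus of $\nabla_\xi V$ in that case for Hölder $\nabla H$. Section 5 treats the optimal feedback. For $n\ge4$ and quadratic $g$, its best exponent tends to $1/3$ as $\alpha\uparrow1$, although it equals $1$ at $\alpha=1$ by [6]. Technical proofs are collected in section 6.

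We rely on the method of characteristics of Rockafellar and Wolenski [11], on a monotonicity property due to Rockafellar [9], and on the comparison with quadratic terminal costs from [6]. Qualitative regularity of the value function and the feedback in convex problems was studied by Goebel [5]. We claim no novelty for single-valuedness of the feedback, or for the principle that uniqueness of characteristics transmits differentiability and strict convexity. Uniqueness for planar systems with $C^1$ Hamiltonians is studied by Rebelo [8]. It can fail at equilibria, so it does not give our one-dimensional results. Exponential loss of Hölder exponents under log-Lipschitz flows is familiar from fluid mechanics; see Bahouri and Chemin [1]. For nonconvex problems, regularity of the value function and the feedback is obtained in [2, 3, 4] from second-order assumptions on the data.

## 2. Hamiltonians with prescribed value functions

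The following is assumed throughout. We write $z=(x,y)$.

*Assumption 2.1 (basic assumptions).* The function $g:\mathbb R^n\to\mathbb R$ is convex. The function $H:\mathbb R^{2n}\to\mathbb R$ is $C^1$, concave in $x$, and convex in $y$, and $|\nabla H(z)|\le C(1+|z|)$ for some $C$. The Lagrangian is $L(x,v)=\sup_y\{y\cdot v-H(x,y)\}$.

The tangent inequalities give

$$H(x,0)-C(1+|x|)|y|\le H(x,y)\le H(0,y)+C(1+|y|)|x|.$$

By [11, Theorem 2.3], the problem therefore satisfies the standing assumptions of [11] and [6]. A *Hamiltonian trajectory* is a solution of

$$\dot x=\nabla_yH(x,y),\qquad \dot y=-\nabla_xH(x,y).\tag{1}$$

Such trajectories exist through every point and extend to all times, and $H$ is constant along them. An *extremal* is a Hamiltonian trajectory on $[\tau,T]$ with $-y(T)\in\partial g(x(T))$.

**Theorem 2.2** (characteristics; [11, Theorems 2.1, 2.4], with time reversed). *The function $V(\tau,\cdot)$ is proper and convex, and $\eta\in\partial_\xi V(\tau,\xi)$ if and only if some extremal starts at $(\xi,-\eta)$ at time $\tau$.*

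Along a Hamiltonian trajectory, $L(x,\dot x)=y\cdot\dot x-H(x,y)$ is bounded, so $V$ is finite. Moreover,

$$L(x',v')\ge L(x,\dot x)+\dot y\cdot(x'-x)+y\cdot(v'-\dot x)\quad\text{for all }x',v'.$$

Integrating this inequality shows that the state arc of an extremal is optimal.

A *modulus* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$, vanishing exactly at $0$, such that $\omega(r)/r$ is nonincreasing and is constant for $r\ge1$. Every uniformly continuous mapping on $\mathbb R^{2n}$ admits such a modulus. We call $\omega$ *Osgood* if $\int_0^1dr/\omega(r)=\infty$. Let $\mathcal H_\omega$ be the class of $C^1$ concave-convex Hamiltonians with

$$|\nabla H(z)-\nabla H(z')|\le\omega(|z-z'|)\quad\text{for all }z,z'.$$

They satisfy Assumption 2.1. The next result is proved in section 6.

**Theorem 2.3** (radial dynamics). *Let $U:\mathbb R^n\to\mathbb R$ be strongly convex and positively homogeneous of degree two, and let $G=\{(x,y)\mid -y\in\partial U(x)\}$. There are constants $c,C>0$, depending only on $U$, with the following property. For every modulus $\omega$ there exist $H\in\mathcal H_\omega$ and a continuous $a:(0,\infty)\to(0,\infty)$ such that:*

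(a) *$\nabla H(0)=0$, and $\nabla H$ is locally Lipschitz away from the origin;*

(b) *$H=0$ on $G$, and at points of $G\setminus\{0\}$ the system (1) reads $\dot z=-c\,a(|x|)\,z$;*

(c) *for $0<r_1<r_2$,*

$$0\le\int_{r_1}^{r_2}\frac{dr}{r\,a(r)}-\int_{r_1}^{r_2}\frac{dr}{\omega(r)}\le\frac C{a(r_2)},\tag{2}$$

*and if $\omega(r)/r\to\infty$ as $r\downarrow0$, then $a(r)\to\infty$.*

The set $G$ is a cone. Hence each point $(\xi,-\eta)\in G$ lies on a *radial trajectory* $\theta(t)(\xi,-\eta)$, along which $r=|x|$ obeys $\dot r=-c\,r\,a(r)$. If it reaches the origin, we keep it there. Since $\eta\cdot\xi=2U(\xi)$, along this trajectory

$$L(x,\dot x)=y\cdot\dot x=-\tfrac{d}{dt}U(x).\tag{3}$$

**Theorem 2.4** (realization). *Let $U$ and $H$ be as in Theorem 2.3, and suppose that $\omega$ is not Osgood. There is an increasing function $\rho:(0,\infty)\to(0,\infty)$, tending to infinity, such that for every convex $g$ with $g\ge g(0)=0$ and every $\tau<T$,*

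$$V(\tau,\xi)=U(\xi)\quad\text{whenever }|\xi|\le\rho(T-\tau).$$

*Proof.* By (2), the integral $\int_0^\rho dr/(r\,a(r))$ is finite for each $\rho$ and tends to infinity with $\rho$. Define $\rho(t)$ by setting it equal to $ct$. A radial trajectory with $|\xi|\le\rho(T-\tau)$ is at the origin at time $T$. It is an extremal because $0\in\partial g(0)$, and its cost is $U(\xi)$ by (3). □

*Example 2.5 (loss of differentiability).* Let $n\ge2$ and $g=\frac12|\cdot|^2$, and let $\omega$ be any modulus that is not Osgood, for instance $\omega(r)=r\log^2(e^2/r)$ on $(0,1]$. For

$$U(x)=\tfrac14\big(|x|^2+\max_i x_i^2\big),\tag{4}$$

the set $\partial_\xi V(\tau,\xi)$ is a simplex of dimension $n-1$ at $\xi=(s,\dots,s)$, for all small $s>0$. Alternatively, take $U(x)=|x|^2+(\sum_k2^{-k}|v_k\cdot x|)^2$ with $\{v_k\}$ dense in the unit sphere. Then, for every $\tau<T$, the function $V(\tau,\cdot)$ is nondifferentiable on a dense subset of a ball.

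*Example 2.6 (loss of strict convexity).* Keep $g$ and $\omega$, let $H$ correspond to (4), and set $H^\sharp(x,y)=-H(-y,-x)$. Then $H^\sharp\in\mathcal H_\omega$, and $(x,y)\mapsto(-y,-x)$ carries trajectories of $H$ to trajectories of $H^\sharp$. Radial trajectories ending at the origin become extremals. So, for small $\xi$, the value function of $H^\sharp$ at time $\tau$ has the subgradient $\xi$ at every point of $\partial U(\xi)$. It is therefore affine on a simplex of dimension $n-1$.

## 3. Value function regularity

For two extremals $(x_1,y_1)$ and $(x_2,y_2)$ on $[\tau,T]$, $\tau<T$, put $P=-(x_1-x_2)\cdot(y_1-y_2)$ and

$$w=\nabla_yH(x_1,y_2)-\dot x_1,\qquad \tilde w=\nabla_xH(x_1,y_2)+\dot y_2.$$

Thus $w$ and $\tilde w$ measure the failure of the mixed pair $(x_1,y_2)$ to solve (1). We say that $\nabla H$ is *$\alpha$-Hölder* if $H\in\mathcal H_\omega$ with $\omega(r)=K\max\{r^\alpha,r\}$ for some $K$. Always $0<\alpha<1$.

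**Lemma 3.1** (exchange of arcs).

(a) *$P$ is nonnegative and nonincreasing.*

(b) *If $P(\tau)=0$, then $(x_1,y_2)$ is an extremal, and $H(x_1,y_2)-H(x_1,y_1)=\dot x_1\cdot(y_2-y_1)$ on $[\tau,T]$.*

(c) *If $\nabla H$ is $\alpha$-Hölder, then for each bounded set $B$ there is $C$ such that, whenever $x_1(\tau),x_2(\tau)\in B$,*

$$|w(t)|+|\tilde w(t)|\le C\,|x_1(\tau)-x_2(\tau)|^{\alpha/(2+\alpha)}\quad\text{for all }t\in[\tau,T].$$

Part (a) comes from [9, Theorem 4], and (b) is its equality case. The proof is in section 6.

For an Osgood modulus, define $\Gamma_t(\delta)$ by $\Gamma_t(0)=0$ and

$$\int_\delta^{\Gamma_t(\delta)}\frac{dr}{\omega(r)}=t.$$

Since $\omega(2r)\le2\omega(r)$, we have $\Gamma_t(2\delta)\le2\Gamma_t(\delta)$. By the usual comparison argument [7, Chapter III], two trajectories of $H\in\mathcal H_\omega$ at distance $\delta$ are at distance at most $\Gamma_t(\delta)$ a time $t$ earlier or later. In particular, trajectories are unique.

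**Theorem 3.2** (Osgood threshold). *Let $n\ge2$ and $\tau<T$. For a modulus $\omega$, the following are equivalent:*

(a) *$\omega$ is Osgood;*

(b) *$V(\tau,\cdot)$ is differentiable whenever $H\in\mathcal H_\omega$ and $g$ is differentiable;*

(c) *$V(\tau,\cdot)$ is strictly convex whenever $H\in\mathcal H_\omega$ and $g$ is strictly convex.*

*If (a) fails, then (b) and (c) fail for $g=\frac12|\cdot|^2$. The implications from (a) also hold for $n=1$.*

*Proof.* If (a) fails, apply Examples 2.5 and 2.6. Now assume (a).

Let $g$ be differentiable, and take two extremals with $x_1(\tau)=x_2(\tau)$. By Lemma 3.1(b), both $(x_1,y_1)$ and $(x_1,y_2)$ solve (1) and end at $(x_1(T),-\nabla g(x_1(T)))$. Hence $y_1=y_2$, and Theorem 2.2 gives (b).

Let $g$ be strictly convex, and take two extremals with $y_1(\tau)=y_2(\tau)$. Then $P(T)=0$, which forces $x_1(T)=x_2(T)$. The solutions $(x_1,y_2)$ and $(x_2,y_2)$ end at the same point, so $x_1=x_2$. Thus distinct points have no common subgradient of $V(\tau,\cdot)$, which is (c). □

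**Theorem 3.3** (modulus of the gradient). *Let $\omega$ be Osgood, and write $t=T-\tau>0$.*

(a) *If $H\in\mathcal H_\omega$, $\nabla g$ is Lipschitz with constant $\gamma>0$, and $\kappa=\gamma+1/\gamma$, then*

$$|\nabla_\xi V(\tau,\xi)-\nabla_\xi V(\tau,\xi')|\le4\,\Gamma_{2t}(\kappa|\xi-\xi'|).$$

(b) *Let $n\ge2$ and $g=\frac12|\cdot|^2$, and suppose that $\omega(r)/r\to\infty$ as $r\downarrow0$. There are $H\in\mathcal H_\omega$ and $c_n>0$, the latter depending only on $n$, such that for each $t>0$ and all small $\delta>0$, some points $\xi,\xi'$ of the unit ball with $|\xi-\xi'|=\delta$ satisfy*

$$|\nabla_\xi V(\tau,\xi)-\nabla_\xi V(\tau,\xi')|\ge\tfrac18\,\Gamma_{c_nt}(\delta).$$

*Proof.* (a) First let $g$ be $\frac\gamma2|\cdot|^2$ plus an affine function. For two extremals put $\delta=|x_1(\tau)-x_2(\tau)|>0$ and $d=|y_1(\tau)-y_2(\tau)|$. Their squared distance at time $T$ is $\kappa P(T)\le\kappa\delta d$. Hence $d\le\Gamma_t(m)$, where $m=\sqrt{\kappa\delta d}$.

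If $d>\kappa\delta$, the intervals $[\kappa\delta,m]$ and $[m,d]$ have equal measure for $dr/r$. Since $r/\omega(r)$ is nondecreasing,

$$\int_{\kappa\delta}^m\frac{dr}{\omega(r)}\le\int_m^d\frac{dr}{\omega(r)}\le t.$$

So in all cases $d\le\Gamma_{2t}(\kappa\delta)$.

For general $g$ we argue as in [6]. Fix $\xi$ and its extremal $(x,y)$, and let $\bar g\ge g$ be the quadratic function with Hessian $\gamma I$ tangent to $g$ at $x(T)$. The pair $(x,y)$ is also an extremal for $\bar g$. The value function for $\bar g$ therefore majorizes $V(\tau,\cdot)$ and touches it at $\xi$, which gives

$$0\le V(\tau,\xi+h)-V(\tau,\xi)-\nabla_\xi V(\tau,\xi)\cdot h\le|h|\,\Gamma_{2t}(\kappa|h|).$$

For a unit vector $e$ and $\delta=|\xi'-\xi|$, it follows that

$$\delta\,e\cdot\nabla_\xi V(\tau,\xi')\le V(\tau,\xi'+\delta e)-V(\tau,\xi')\le\delta\,e\cdot\nabla_\xi V(\tau,\xi)+2\delta\,\Gamma_{2t}(2\kappa\delta).$$

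This proves (a).

(b) Apply Theorem 2.3 to (4). For any arc $x$, almost every time, and every $\eta\in\partial U(x)$,

$$L(x,\dot x)\ge-\eta\cdot\dot x-H(x,-\eta)=-\tfrac d{dt}U(x).$$

Since $g\ge U$, we obtain $V(\tau,\cdot)\ge U$.

Put $h=\delta/2$, and define $r$ by $\int_h^r ds/(s\,a(s))=ct$. By (2), $r\to0$ as $h\to0$, and so $a(r)\to\infty$. For small $h$, (2) then gives $\int_h^r ds/\omega(s)\ge ct/2$. Hence $r\ge\frac12\Gamma_{ct/2}(\delta)$. Also $r/h\to\infty$, because $\omega(s)/s\to\infty$.

Let $\xi_0=r(e_1+e_2)/\sqrt2$ and $e=(e_1-e_2)/\sqrt2$. The radial arc from $\xi_0$ ends at distance $h$ from the origin, so $V(\tau,\xi_0)\le U(\xi_0)+h^2/2$ by (3). On the other hand, $U(\xi_0\pm he)\ge U(\xi_0)+rh/4$. Therefore

$$V(\tau,\xi_0+he)+V(\tau,\xi_0-he)-2V(\tau,\xi_0)\ge rh/2-h^2.$$

By convexity, the gradients at $\xi_0\pm he$ differ by at least $r/2-h\ge r/4$. Take $c_n=c/2$. □

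For example, if $\omega(r)=r\log(e/r)$ on $(0,1]$, then $\Gamma_t(\delta)=e(\delta/e)^{\exp(-t)}$ for small $\delta$. The gradient in (a) is then locally Hölder with exponent $e^{-2t}$, and the one in (b) admits no exponent above $e^{-c_nt}$.

The next result needs no modulus.

**Theorem 3.4** (dimension of subdifferentials). *Under Assumption 2.1, if $g$ is differentiable, then $\dim\partial_\xi V(\tau,\xi)\le n-1$ for all $(\tau,\xi)$. In particular, $V(\tau,\cdot)$ is differentiable when $n=1$.*

*Proof.* Suppose not. By Theorem 2.2 and Lemma 3.1(b), there are extremals $(x,y_0),\dots,(x,y_n)$ with a common state arc starting at $\xi$, such that the vectors $d_i=y_i-y_0$, $1\le i\le n$, are linearly independent at time $\tau$. All $d_i$ vanish at $T$. Let $t_1\in(\tau,T]$ be the first time at which they are dependent.

The extremals have a common endpoint, so $H$ has the same constant value along all of them. Lemma 3.1(b) gives $\dot x\cdot d_i=0$ for all $i$. Hence, on $[\tau,t_1]$, we have $\dot x=0$ and $x=\xi$, and each $y_i$ stays in the convex set $M=\operatorname{argmin}H(\xi,\cdot)$.

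Since $H(\xi,\cdot)$ is constant on $M$, the function

$$y\mapsto e\cdot\nabla_xH(\xi,y)=\lim_{h\downarrow0}\frac{H(\xi+he,y)-H(\xi,y)}h$$

is convex on $M$ for every vector $e$. Replacing $e$ by $-e$ shows that it is affine. Thus $\nabla_xH(\xi,y)=Ay+b$ on $M$, and $\dot d_i=-Ad_i$ on $[\tau,t_1]$. A linear flow preserves linear independence, which contradicts the choice of $t_1$. □

## 4. Problems in one dimension

In dimension one, a Hölder $\nabla H$ cannot create a corner, but it can destroy every Hölder estimate for $V_\xi$. The upper bound is a quantitative form of the last proof.

**Theorem 4.1** (logarithmic modulus). *Let $n=1$ and $0<\alpha<1$.*

(a) *Suppose that $\nabla H$ is $\alpha$-Hölder and $g'$ is Lipschitz. For every $\tau<T$ and bounded set $B$ there is $C$ such that*

$$|V_\xi(\tau,\xi_1)-V_\xi(\tau,\xi_2)|\le C\Big(\log\frac1{|\xi_1-\xi_2|}\Big)^{-1/(1-\alpha)}$$

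*whenever $\xi_1,\xi_2\in B$ and $0<|\xi_1-\xi_2|\le\frac12$.*

(b) *There is a Hamiltonian with $\alpha$-Hölder gradient such that, for $g(x)=\frac12x^2$ and every $\tau<T$,*

$$\limsup_{\xi\downarrow0}\ \big(\log(1/\xi)\big)^{1/(1-\alpha)}\,|V_\xi(\tau,\xi)-V_\xi(\tau,0)|>0.$$

*Proof.* (a) Extremals starting over $B$ are uniformly bounded, so we may assume that $\delta=|\xi_1-\xi_2|$ is small. Take extremals $(x_i,y_i)$ from $\xi_i$, and set

$$x=x_1,\quad d=y_1-y_2,\quad \varepsilon=\delta^{\alpha/(2+\alpha)},\quad h=\varepsilon^{\alpha/4},\quad \beta=h^\alpha.$$

By Lemma 3.1(c), both pairs $(x,y_i)$ solve (1) up to errors $O(\varepsilon)$. In particular, $H$ varies by $O(\varepsilon)$ along each. If $\gamma$ is a Lipschitz constant for $g'$, then $d(T)^2\le\gamma P(T)=O(\delta)$, so $d(T)=O(\varepsilon)$. Consequently

$$H(x,y_1)-H(x,y_2)=O(\varepsilon)\quad\text{on }[\tau,T].$$

Let $I(t)$ be the interval with endpoints $y_1(t)$ and $y_2(t)$. The monotone function $H_y(x(t),\cdot)$ equals $\dot x(t)+O(\varepsilon)$ at both endpoints, hence on all of $I(t)$. It follows that $\dot x\,d=O(\varepsilon)$.

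If $|d(\tau)|\le\sqrt\beta$ we are done, since $\beta$ is a positive power of $\delta$. Otherwise let $t_1$ be the first time at which $|d|=\beta$. It exists because $d(T)=O(\varepsilon)$. On $[\tau,t_1]$ we have $|d|\ge\beta\ge\sqrt\varepsilon$, so both $\dot x$ and $x-\xi_1$ are $O(\sqrt\varepsilon)$.

Let $I$ be the interval $\bigcup_{t\in[\tau,t_1]}I(t)$, and let $f=H_x(\xi_1,\cdot)$. Hölder continuity of $\nabla H$ gives

$$H_y(\xi_1,\cdot)=O(h^2)\ \text{ on }I,\qquad \dot y_i=-f(y_i)+O(h^2)\ \text{ on }[\tau,t_1].$$

Thus $H(\xi_1,\cdot)$ is constant on $I$ up to $O(h^2)$. The formula

$$\pm f(y)=\frac{H(\xi_1\pm h,y)-H(\xi_1,y)}h+O(h^\alpha)$$

now shows that both $f$ and $-f$ are within $O(\beta)$ of convex functions on $I$. Hence $f$ is within $O(\beta)$ of its chord over $I$.

If $A$ is the slope of that chord, then $\dot d=-Ad+O(\beta)$ on $[\tau,t_1]$, and $|A\,d(\tau)|\le C|d(\tau)|^\alpha+O(\beta)$. Since $|d|\ge\beta$ there and $d(\tau)$ is bounded,

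$$\tfrac12\log\frac1\beta\le\log\frac{|d(\tau)|}{|d(t_1)|}\le(T-\tau)(|A|+C)\le C'|d(\tau)|^{\alpha-1}.$$

This is (a).

(b) Choose a smooth compactly supported $\chi$ with $\chi(s)=s$ on $[-2,2]$. Choose a smooth $\psi$ that vanishes on $[-1,1]$, with $\psi''$ compactly supported and $\psi''\ge\|\chi\|_\infty|\chi''|$. The function

$$S(x,y)=\chi(x)\chi(y)+\psi(y)-\psi(x)$$

is concave-convex, has bounded first and second derivatives, and equals $xy$ on $[-1,1]^2$. Put $r_1=\frac12$, $r_{k+1}=e^{-1/r_k}\le r_k/2$, and

$$H(z)=\sum_{k\ge1}r_k^{1+\alpha}S(z/r_k).$$

Its gradient is $\alpha$-Hölder, because $\sum_kr_k^\alpha\min\{1,\delta/r_k\}\le C\delta^\alpha$. The origin is an equilibrium, so $V_\xi(\tau,0)=0$.

On the square $[-r_k,r_k]^2$, the system (1) reads

$$(\dot x,\dot y)=A_k(x,-y)+O(e^{-\alpha/r_k}),\qquad A_k=\sum_{j\le k}r_j^{\alpha-1},$$

and $r_k^{\alpha-1}\le A_k\le Cr_k^{\alpha-1}$. Let $t=T-\tau$ and $\zeta=\frac12r_ke^{-A_kt}$, and solve (1) backward from $(\zeta,-\zeta)$ at time $T$.

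While it stays in the square, this extremal differs from the solution of the linear system by $O(e^{A_kt-\alpha/r_k})$. Since $A_k=o(1/r_k)$, the error is $o(r_ke^{-2A_kt})$. For large $k$ the extremal therefore stays in the square on $[\tau,T]$, and its initial state $\xi_k$ satisfies

$$\xi_k=(\tfrac12+o(1))\,r_ke^{-2A_kt},\qquad V_\xi(\tau,\xi_k)=(\tfrac12+o(1))\,r_k.$$

Finally, $\log(1/\xi_k)\ge2t\,r_k^{\alpha-1}$, which proves (b). □

## 5. Optimal feedback

For $\tau<T$, Lemma 3.1(b) shows that

$$\Phi(\tau,\xi)=\nabla_yH(\xi,-\eta),\qquad\eta\in\partial_\xi V(\tau,\xi),$$

does not depend on the choice of $\eta$. Every extremal satisfies $\dot x=\Phi(t,x)$ for $t<T$. Thus the optimal feedback of [6] remains well defined at the corners of $V$.

**Theorem 5.1** (Hölder optimal feedback). *Let $0<\alpha<1$.*

(a) *If $\nabla H$ is $\alpha$-Hölder, then for every finite convex $g$ and every $\tau<T$, the mapping $\Phi(\tau,\cdot)$ is locally Hölder with exponent $\alpha/(2+\alpha)$.*

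(b) *For $n\ge4$ there is a Hamiltonian with $\alpha$-Hölder gradient such that, with $g=\frac12|\cdot|^2$, no larger exponent is valid at any $\tau<T$.*

*Proof.* (a) For extremals from $\xi_1$ and $\xi_2$,

$$\Phi(\tau,\xi_2)-\Phi(\tau,\xi_1)=\nabla_yH(\xi_2,y_2(\tau))-\nabla_yH(\xi_1,y_2(\tau))+w(\tau).$$

Apply Lemma 3.1(c).

(b) It suffices to treat $n=4$, since $H$ may be taken independent of any further variables. Write the state as $(x,s)\in\mathbb R^3\times\mathbb R$ and the adjoint as $(y,p)$. In this proof, subscripts on $x$ and $y$ denote coordinates. Let $H^U$ be given by Theorem 2.3 for $\omega(r)=\max\{r^\alpha,r\}$ and

$$U(x)=\tfrac12|x|^2+\tfrac12\max\{x_1^2+x_2^2,\ x_3^2\}.$$

Define

$$H(x,s,y,p)=H^U(x,y)+\frac{(y_2+p)_+^{1+\alpha}}{1+\alpha}+s.$$

With $\varphi=y_2+p$ and $u=\varphi_+^\alpha$, the system (1) becomes

$$\dot x=\nabla_yH^U+ue_2,\qquad\dot y=-\nabla_xH^U,\qquad\dot s=u,\qquad\dot p=-1.$$

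Fix $\tau<T$. Choose $r>0$ so small that $2r\le\rho((T-\tau)/2)$, with $\rho$ from Theorem 2.4, and that $|\nabla H^U|\le\frac12$ on the ball $|(x,y)|\le10r$. In this ball $-\frac32\le\dot\varphi\le-\frac12$.

Suppose that at a time $t_0\le(\tau+T)/2$ we have

$$(x,y)\in G,\qquad|x|\le2r,\qquad p=T-t_0-s,\qquad\varphi\le0.\tag{5}$$

Then radial motion of $(x,y)$, with $s$ constant and $u=0$, gives an extremal on $[t_0,T]$.

For small $D>0$, prescribe at time $\tau+D$ the data

$$\bar x=(\sqrt{r^2-4D^2},-2D,r),\qquad\bar y=-(2\bar x_1,2\bar x_2,\bar x_3),$$

$$\bar p=-4D,\qquad\bar s=T-\tau+3D.$$

They satisfy (5) with $\varphi=0$. Continue the resulting extremal backward to time $\tau$. The bounds on $\dot\varphi$ give

$$u(\tau)\ge(D/2)^\alpha,\qquad m:=\int_\tau^{\tau+D}u\,dt=O(D^{1+\alpha}),\qquad s(\tau)=\bar s-m.$$

Compare $(x,y)$ on $[\tau,\tau+D]$ with the radial trajectory through $(\bar x,\bar y)$. Both stay in a fixed ball on which $\nabla H^U$ is Lipschitz, so Gronwall's inequality bounds their distance by $O(m)$. Integrating the equation for $x$ once more gives

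$$x(\tau)=\theta\bar x-me_2+O(D^{2+\alpha}),\qquad\theta=1+O(D).$$

Since $\bar x_1^2+\bar x_2^2=\bar x_3^2$ and $\bar x_2=-2D$, we obtain at time $\tau$

$$x_1^2+x_2^2-x_3^2=O(D^{2+\alpha}),\qquad x_2=-2D+O(D^{1+\alpha}).$$

Let $x'$ be $x(\tau)$ with its third coordinate replaced by $(x_1(\tau)^2+x_2(\tau)^2)^{1/2}$. Then $|x'-x(\tau)|=O(D^{2+\alpha})$. Put

$$y'=-(x_1',x_2',2x_3'),\qquad s'=s(\tau),\qquad p'=-3D+m.$$

These data satisfy (5) at time $\tau$, because $y_2'+p'=-D+O(D^{1+\alpha})<0$.

The last coordinate of $\Phi(\tau,\cdot)$ is therefore $0$ at $(x',s(\tau))$ and at least $(D/2)^\alpha$ at $(x(\tau),s(\tau))$. These points are $O(D^{2+\alpha})$ apart, and both tend to $(r,0,r,T-\tau)$ as $D\downarrow0$. □

We do not determine the optimal exponent for $n\le3$.

## 6. Convex analysis tools

For a differentiable convex function $f$, write

$$D_f(u',u)=f(u')-f(u)-\nabla f(u)\cdot(u'-u)\ge0.$$

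If $D_f(u',u)=0$, then $u'$ minimizes $D_f(\cdot,u)$, so $\nabla f(u')=\nabla f(u)$. If $\nabla f$ has modulus $\omega$, a step of length $s$ from $u'$ against the gradient of the nonnegative function $D_f(\cdot,u)$ shows that

$$D_f(u',u)\ge s\,|\nabla f(u')-\nabla f(u)|-s\,\omega(s)\quad\text{for all }s\ge0.\tag{6}$$

*Proof (Lemma 3.1).* Direct differentiation gives

$$-\dot P=D_{H(x_1,\cdot)}(y_2,y_1)+D_{H(x_2,\cdot)}(y_1,y_2)+D_{-H(\cdot,y_1)}(x_2,x_1)+D_{-H(\cdot,y_2)}(x_1,x_2).\tag{7}$$

Monotonicity of $\partial g$ gives $P(T)\ge0$, and (a) follows.

If $P(\tau)=0$, all four terms in (7) vanish identically. The first gives $w=0$ and the identity in (b), and the last gives $\tilde w=0$. Moreover, $P(T)=0$ forces equality in the subgradient inequalities for $g$ between $x_1(T)$ and $x_2(T)$. Hence $-y_2(T)\in\partial g(x_1(T))$, which proves (b).

In (c), the extremals are uniformly bounded and uniformly Lipschitz. So $w$ is uniformly bounded and uniformly $\alpha$-Hölder in time. By (6), with $s$ a small multiple of $|w|^{1/\alpha}$, the first term in (7) is at least $c|w|^{1+1/\alpha}$. If $W=\max|w|$, then $|w|\ge W/2$ on a subinterval of $[\tau,T]$ of length at least $cW^{1/\alpha}$. Integrating (7) yields

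$$c'\,W^{1+2/\alpha}\le P(\tau)\le C|x_1(\tau)-x_2(\tau)|.$$

The last term in (7) bounds $\tilde w$ in the same way. □

For Theorem 2.3 we replace $\omega(r)/r$ by a function that varies slowly on the logarithmic scale.

**Lemma 6.1** (slowly varying rate). *For every modulus $\omega$ and every $\varepsilon\in(0,1]$ there is a positive $C^2$ function $a$ on $(0,\infty)$ that satisfies Theorem 2.3(c) with $C=2/\varepsilon$, and*

$$a(r)\le\omega(r)/r,\qquad r|a'(r)|+r^2|a''(r)|\le5\varepsilon\,a(r).$$

*Proof.* Write $\mathcal D=r\,\frac d{dr}$. For a bounded, continuous, nondecreasing $f$, put

$$\mathcal Mf(r)=\varepsilon\int_1^\infty f(rs)\,s^{-1-\varepsilon}\,ds.$$

Then $\mathcal Mf$ is bounded, nondecreasing, and $C^1$. It satisfies $\mathcal Mf\ge f$ and $\mathcal D\mathcal Mf=\varepsilon(\mathcal Mf-f)$.

Let $\lambda(r)=r/\omega(r)$, $b_1=\mathcal M\lambda$, $b=\mathcal Mb_1$, and $a=1/b$. We have $0<\lambda\le b_1\le b$ and

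$$\mathcal Db=\varepsilon(b-b_1),\qquad\mathcal D^2b=\varepsilon^2(b-2b_1+\lambda).$$

Hence $|\mathcal Db|\le\varepsilon b$ and $|\mathcal D^2b|\le\varepsilon^2b$. It follows that $|\mathcal Da|\le\varepsilon a$ and $|\mathcal D^2a|\le3\varepsilon^2a$, which give the derivative bound.

Integrating $b-\lambda=\varepsilon^{-1}\mathcal D(b+b_1)$ against $dr/r$ gives (2). If $\lambda(0+)=0$, then $b(0+)=0$ by dominated convergence. □

*Proof (Theorem 2.3).* We first build a Hamiltonian with Lipschitz gradient that contracts $G$ exponentially, and then multiply it by a rate that is singular at the origin. The difficulty is to preserve convexity in $y$, since the Hamiltonian must vanish on each set $\{x\}\times(-\partial U(x))$. We therefore let the rate depend on $y$ only away from $G$, where curvature can be added. All constants depend only on $U$.

*Step 1: exponential contraction.* Let $E(m)=\min_u\{U(u)+\frac12|m-u|^2\}$ be the Moreau envelope of $U$. It is positively homogeneous of degree two, and $E^*=U^*+\frac12|\cdot|^2$. By the duality between strong convexity and Lipschitz differentiability [10, Proposition 12.60], $\nabla E$ is Lipschitz and $\mu I\le\nabla^2E\le I$ almost everywhere, for some $\mu>0$. Set

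$$H_0(x,y)=|y|^2-x\cdot y-2E(x-y).$$

Then $\nabla^2_{xx}H_0\le-2\mu I$ and $\nabla^2_{yy}H_0\ge0$ almost everywhere.

For $(x,y)\in G$, the minimum defining $E(x-y)$ is attained at $u=x$. Thus $E(x-y)=U(x)+\frac12|y|^2$ and $\nabla E(x-y)=-y$. Since $x\cdot y=-2U(x)$,

$$H_0=0,\qquad\nabla_yH_0=-x,\qquad\nabla_xH_0=y\qquad\text{on }G.\tag{8}$$

*Step 2: curvature away from $G$.* Choose $\Lambda>0$ such that $|y|\le\Lambda|x|$ on $G$. Define

$$Q(x,y)=\frac{(|y|^2-\Lambda^2|x|^2)_+^2}{|y|^2},\qquad Q(x,0)=0.$$

This function is homogeneous of degree two, and its gradient is locally Lipschitz away from the origin. Hence $\nabla Q$ is globally Lipschitz. Both $Q$ and $\nabla Q$ vanish where $|y|\le\Lambda|x|$.

Elsewhere, with $s=\Lambda|x|/|y|<1$, the matrix $\nabla^2_{yy}Q$ has eigenvalue $2+6s^4$ in the direction of $y$ and $2-2s^4$ in the orthogonal directions. For a small $\sigma>0$, the function $H_1=H_0+\sigma Q$ therefore satisfies (8) and, almost everywhere,

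$$\nabla^2_{xx}H_1\le-\mu I,\qquad\nabla^2_{yy}H_1\ge0,\qquad\nabla^2_{yy}H_1\ge\sigma I\ \text{ where }|y|\ge2\Lambda|x|.\tag{9}$$

By homogeneity, $|H_1|\le C|z|^2$, $|\nabla H_1|\le C|z|$, and $|\nabla^2H_1|\le C$.

*Step 3: change of rate.* The function

$$R(x,y)=\big(|x|^6+(|y|^2-4\Lambda^2|x|^2)_+^3\big)^{1/6}$$

is homogeneous of degree one, and is positive and $C^2$ away from the origin. It equals $|x|$ where $|y|\le2\Lambda|x|$. Take $a$ from Lemma 6.1, and put $A=a\circ R$ and $H_2=AH_1$, with $H_2(0)=0$.

We have $|\nabla A|\le C\varepsilon A/|z|$ and $|\nabla^2A|\le C\varepsilon A/|z|^2$. The product rule gives

$$\nabla^2H_2=A\,(\nabla^2H_1+N),\qquad|N|\le C\varepsilon,$$

almost everywhere. Where $|y|<2\Lambda|x|$, the factor $A$ does not depend on $y$, so the $yy$ block of $N$ vanishes.

Fix $\varepsilon$ so that $C\varepsilon\le\min\{\mu,\sigma\}$. By (9), $\nabla^2_{xx}H_2\le0\le\nabla^2_{yy}H_2$ almost everywhere. Since $\nabla H_2$ is locally Lipschitz away from the origin, $H_2(\cdot,y)$ is concave for almost every $y$, and $H_2(x,\cdot)$ is convex for almost every $x$.

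*Step 4: the modulus.* Since $R$ is comparable to $|z|$, we have $A\le\omega(R)/R\le C\omega(|z|)/|z|$. Therefore

$$|H_2(z)|\le C|z|\,\omega(|z|),\qquad|\nabla H_2(z)|\le C\omega(|z|),\qquad|\nabla^2H_2(z)|\le C\,\frac{\omega(|z|)}{|z|}.$$

In particular, $H_2$ is $C^1$ with $\nabla H_2(0)=0$. By continuity and Step 3, it is concave-convex.

Let $|z-z'|=\delta$. If the segment $[z,z']$ stays outside the closed ball of radius $\delta$ about the origin, the Hessian bound and the monotonicity of $\omega(r)/r$ give $|\nabla H_2(z)-\nabla H_2(z')|\le C\omega(\delta)$. Otherwise $|z|,|z'|\le2\delta$, and the gradient bound gives the same estimate with a larger $C$.

Thus $H=cH_2$ belongs to $\mathcal H_\omega$ for some $c>0$ depending only on $U$, and (a) holds. On $G\setminus\{0\}$ we have $H_1=0$ and $R=|x|$, so $\nabla H=c\,a(|x|)\nabla H_1$. Now (8) gives (b), and Lemma 6.1 gives (c). □
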